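\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ba}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\head}[1]{\vspace{4mm}\noindent\textbf{#1}}
\newcommand{\topic}[1]{\vspace{4mm}\noindent\textsc{#1}}
\title{Beta margins in any dimension with prescribed correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $n\geq3$ and let $r$ be the largest integer with $r(r+1)/2\leq n$. Projections of a sphere show that every correlation matrix of order $n$ can be attained with beta margins $\beta_{k,k}$ if $k\geq(r-1)/2$. We prove that this bound is always within $1/2$ of the true threshold, that it is exact for infinitely many $n$, and that it can be lowered for infinitely many others. For $n=r(r+1)/2$ it is exact if and only if $\R^r$ contains $n$ equiangular lines.
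\end{abstract}

\section{Introduction}

Before simulating a random vector with given identical margins and a given correlation matrix, one has to know that such a vector exists. Devroye and Letac (2010) call a law $\mu$ on $\R$ \textit{$n$-universal} when each correlation matrix of order $n$ belongs to some $(X_1,\ldots,X_n)$ with all $X_i\sim\mu$. Their main theorem says that
$$\beta_{k,k}(dx)=\frac{\Gamma(2k)}{\Gamma^2(k)}x^{k-1}(1-x)^{k-1}\mathbf{1}_{(0,1)}(x)dx$$
is 3-universal for $k\geq1/2$.

Devroye and Letac (2015) went on to prove 5-universality for $k\geq1/2$ and 9-universality for $k\geq1$. In the other direction, Wang, Wang and Wang (2019) showed that the uniform law ($k=1$) is not 12-universal, and Wang and Zhang (2026) that it is not even 10-universal. Phillips (2026) independently treated $n=11$, and proved that the arcsine law ($k=1/2$) is not 6-universal.

All the positive results above come from projecting a rotation invariant law. Put $T_r=r(r+1)/2$. As we recall in Section 2, this method gives $n$-universality when $n<T_{r+1}$ and $k\geq(r-1)/2$. We call this the \textit{spherical bound}. The uniform and arcsine cases suggest that it is always necessary. The aim of this paper is to show that it is nearly necessary in every dimension, often exactly so, but not always.

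\head{Theorem 1.1.} For each $n\geq3$ there is a number $k_n$ such that $\beta_{k,k}$ is $n$-universal if and only if $k\geq k_n$. Define $r$ by $T_r\leq n<T_{r+1}$.
\begin{enumerate}
\item[(i)] We have $(r-2)/2\leq k_n\leq(r-1)/2$.
\item[(ii)] If $n>T_r$ and $n\geq T_{r+1}-7$, then $k_n=(r-1)/2$.
\item[(iii)] If $n=T_r$, then $k_n=(r-1)/2$ if and only if $\R^r$ contains $T_r$ equiangular lines.
\end{enumerate}

Distinct lines spanned by unit vectors $a_i$ are \textit{equiangular} if $|a_i\cdot a_j|$ is the same for all $i\neq j$. Systems of $T_r$ such lines exist in $\R^r$ for $r=2,3,7,23$, and for $r\geq4$ they can exist only if $r+2$ is an odd square (Lemmens and Seidel, 1973). Their classification is open; see Xu (2026) for recent progress. Thus for all $r$ outside a set of density zero, some beta laws below the spherical bound are $T_r$-universal. Since $k_n$ is nondecreasing, the theorem gives the following table.
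\begin{center}\small
\begin{tabular}{c|cccccccccc}
$n$&3--5&6--9&10&11--14&15&16--20&21&22--27&28--35&36\\ \hline
\rule{0pt}{11pt}$k_n$&$\frac12$&$1$&$<\frac32$&$\frac32$&$<2$&$2$&$<\frac52$&$\frac52$&$3$&$<\frac72$
\end{tabular}
\end{center}
By (i), the largest $n$ for which $\beta_{k,k}$ is $n$-universal is $2k^2+O(k)$ as $k\to\infty$. It equals 27 for $5/2\leq k<3$, and 275 for $21/2\leq k<11$. It equals 10 on the nonempty interval $k_{10}\leq k<3/2$.

The lower bounds are proved in Section 3 by the fourth moment argument of Wang, Wang and Wang. Most of the work lies in the existence statement contained in (iii), which is proved in Section 4.

\section{Facts about $\mathcal{R}_n$ and beta margins}

Let $\mathcal{R}_n$ be the compact convex set of correlation matrices of order $n$. We replace $\beta_{k,k}$ by its image $\nu_k$ under $x\mapsto2x-1$, whose density is proportional to $(1-t^2)^{k-1}$ on $(-1,1)$. Its second and fourth moments are
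$$m_2=\frac1{2k+1},\qquad m_4=\frac{3}{(2k+1)(2k+3)}.$$
Call $R\in\mathcal{R}_n$ \textit{$k$-attainable} if it is the correlation matrix of a vector with margins $\nu_k$. By mixing, these matrices form a convex set, so $n$-universality need only be checked on the extreme points of $\mathcal{R}_n$.

A matrix $R\in\mathcal{R}_n$ of rank $m$ is the Gram matrix of unit vectors $a_1,\ldots,a_n$ spanning $\R^m$. It is extreme if and only if no nonzero quadratic form on $\R^m$ vanishes at all the $a_i$ (Li and Tam, 1994). In particular, extreme points satisfy $T_m\leq n$.

As observed for $k=1$ by Wang, Wang and Wang (2019), $R$ is $k$-attainable if and only if there is a random vector $V$ in $\R^m$ such that
\begin{equation}\label{V}
a_i\cdot V\sim\nu_k\quad(1\leq i\leq n),\qquad \E(VV^t)=m_2I_m.
\end{equation}
Indeed, let $A$ have rows $a_i^t$. A centered vector with covariance $m_2AA^t$ lies almost surely in the range of the injective map $A$, so it can be written $AV$. The converse is clear. For extreme $R$, the first condition in (\ref{V}) implies the second.

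\topic{The spherical bound.} Let $X\sim\nu_k$ and let $Z\geq0$ be independent of $X$, with $Z^2$ beta distributed with parameters $(k+\frac12,\gamma)$. Since $X^2$ is beta with parameters $(\frac12,k)$, the product rule for beta variables gives
\begin{equation}\label{Z}
ZX\sim\nu_{k+\gamma}.
\end{equation}
Multiplying a whole vector by $Z$ preserves its correlations. Hence a $k$-attainable matrix is $k'$-attainable for all $k'\geq k$.

The uniform law on the unit sphere of $\R^m$, $m\geq2$, has all its projections equal to $\nu_{(m-1)/2}$. Therefore
\begin{equation}\label{SB}
\hbox{every $R$ of rank at most $m$ is $k$-attainable for $k\geq(m-1)/2$.}
\end{equation}
Define $k_n$ as the infimum of the $k$ for which $\nu_k$ is $n$-universal. Then (\ref{SB}) gives the upper bound in (i). The matrices $\mathrm{diag}(R,1)$ show that $k_n\leq k_{n+1}$. We shall see that $k_3=1/2$, so $k_n>0$, and the infimum is attained by weak compactness of the set of laws on $[-1,1]^n$.

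\section{Construction of unattainable matrices}

\head{Lemma 3.1.} Suppose that $|x|^4=\sum_{i=1}^nc_i(a_i\cdot x)^4$ on $\R^m$, with unit vectors $a_i$ and real $c_i$ of any sign. Then $k_n\geq(m-1)/2$.

\head{Proof.} The $a_i$ span $\R^m$. Integrating the identity against the standard Gaussian law gives $3\sum c_i=m(m+2)$. If $V$ satisfies (\ref{V}), then
$$\frac{m(m+2)}{(2k+1)(2k+3)}=\E|V|^4\geq(\E|V|^2)^2=\frac{m^2}{(2k+1)^2},$$
that is, $2k+1\geq m$. $\square$

\topic{A particular case: equiangular lines.} Let $n=T_r$, and let $a_1,\ldots,a_n$ be unit vectors in $\R^r$ with $(a_i\cdot a_j)^2=\alpha<1$ for $i\neq j$. The forms $Q_i(x)=((a_i\cdot x)^2-\alpha|x|^2)/(1-\alpha)$ satisfy $Q_i(a_j)=\delta_{ij}$. They are thus a basis of the quadratic forms, and $Q=\sum Q(a_i)Q_i$ for every $Q$. Taking $Q=|x|^2$ shows that $\sum(a_i\cdot x)^2$ is a multiple of $|x|^2$. Taking $Q=(y\cdot x)^2$ and then $y=x$ shows that $\sum(a_i\cdot x)^4$ is a positive multiple of $|x|^4$. With Lemma 3.1, this classical identity proves the ``if'' part of (iii).

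\topic{The general case.} Let $p_0,\ldots,p_m$ be positive with sum 1. An orthonormal basis of the centered functions on this probability space provides vectors $v_0,\ldots,v_m\in\R^m$ with $\sum p_iv_i=0$ and $\sum p_iv_iv_i^t=I_m$. Let $\xi,\xi'$ be independent, each equal to $v_i$ with probability $p_i$. Then $\E((\xi+\xi')\cdot x)^4=2\E(\xi\cdot x)^4+6|x|^4$, or
\begin{equation}\label{ID}
3|x|^4=\sum_{i<j}p_ip_j((v_i+v_j)\cdot x)^4+\sum_ip_i(8p_i-1)(v_i\cdot x)^4.
\end{equation}
There are at most $T_{m+1}$ terms, so the choice $m=r-1$ gives the lower bound in (i). Next take $m=r$ and give the value $1/8$ to $\min(r,7)$ of the $p_i$. At most $\max(T_r+1,T_{r+1}-7)$ terms remain, which proves (ii).

\topic{Comments.} With equal $p_i$, (\ref{ID}) is the cubature formula of Mysovskikh (1980). Identities with $T_r+1$ terms for small $r$ go back to Stroud (1967); see also Reznick (1992). Phillips (2026) uses the cases $(m,n)=(3,6)$ and $(4,11)$, and his computations, done for general $k$, already give $k_6$ and $k_{11}$. Allowing negative coefficients is what lets us use (\ref{ID}) in every dimension.

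\section{The use of ridge functions for going below the spherical bound}

Since $T_r$ equiangular lines exist for $r=2,3$, it remains to prove the following statement. From now on $r\geq4$ and $n=T_r$.

\head{Proposition 4.1.} If $k_n=(r-1)/2$, then $\R^r$ contains $n$ equiangular lines.

\vspace{4mm}
A \textit{ridge function} with direction $b$ is a smooth function of $b\cdot x$. If universality fails just below $(r-1)/2$, duality gives nonnegative sums of $n$ ridge functions which are very small on the unit sphere. We want to pass to a limit. The difficulty is that directions may merge, and that the functions may concentrate near a point of the sphere. After magnification the sphere then becomes a paraboloid. We therefore consider, for $0\leq s\leq1$ and $(u,v)\in\R\times\R^{r-1}$,
$$q_s(u,v)=2u-su^2-|v|^2,\qquad\Omega_s=\{q_s>0\},\qquad\Sigma_s=\{q_s=0\}.$$
Given unit vectors $b_1,\ldots,b_n$, not necessarily distinct, a point of $\Sigma_s$ is \textit{regular} if no $b_i$ is normal to $\Sigma_s$ there. For a test function $\chi$ supported near a point of $\Sigma_s$, we write $w\mapsto\langle G,\chi\rangle_{s,w}$ for the density of the image of $\chi G$ under $q_s$. For continuous $G$ this is the surface integral of $\chi G/|\nabla q_s|$ over $\{q_s=w\}$.

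\head{Lemma 4.2.} Let $p\in\Sigma_s$ be regular and let $W$ be a neighborhood of $p$. There are a neighborhood $U\subset W$ of $p$, a compact set $K\subset W\cap\Omega_s$ and a constant $C$ with the following property. If $(s',b')$ is close to $(s,b)$, if $G$ is a sum of ridge functions with directions $b'_1,\ldots,b'_n$, and if $\chi\in C_c^\infty(U)$, then
$$\int_U|G|\leq C\int_K|G|,\qquad\langle G,\chi\rangle_{s',w}=\int G(x)\Phi(x,s',b',w)\,dx.$$
Here $\Phi$ is smooth, independent of $G$, zero for $x\notin K$, and $|\partial_w\Phi|\leq C\|\chi\|_{C^1}$.

\head{Proof.} Let $h_i$ be the projection of $\nabla q_s(p)$ on the hyperplane orthogonal to $b_i'$. By regularity, $h_i\cdot\nabla q_{s'}\geq c>0$ on a small ball around $p$, uniformly in $(s',b')$. Take a smooth probability density $\rho$ supported in $[\eta,2\eta]$ and put $A_iG(x)=\int G(x+th_i)\rho(t)dt$. The $A_i$ commute, and $A_i$ fixes the $i$th ridge function. Hence $\prod(1-A_i)G=0$, that is,
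$$G=\sum_{\emptyset\neq I\subset\{1,\ldots,n\}}(-1)^{|I|-1}\Big(\prod_{i\in I}A_i\Big)G.$$
Choose $\eta$ small, and then $U$ small. On $U$ the right side involves only values of $G$ on a compact subset $K$ of $W$ where $q_s\geq c\eta/2$. This gives the inequality. Since $h_i$ is transversal to $\{q_{s'}=w\}$, the adjoint of $A_i$ sends the surface measure $\langle\cdot,\chi\rangle_{s',w}$ to the smooth function
$$x\mapsto\frac{\rho(t)\chi(x-th_i)}{h_i\cdot\nabla q_{s'}(x-th_i)},\qquad\hbox{where }q_{s'}(x-th_i)=w.$$
Every term of the sum contains some $A_i$, and this gives $\Phi$. $\square$

\topic{Merging directions.} Fix $s$ and drop it from the notation. For a unit vector $b$, choose affine coordinates $(t,y)\in\R\times\R^{r-1}$ with $t=b\cdot x$, and let $J$ be the open interval $b\cdot\Omega$. Denote by $\mathcal{H}_b$ the space of finite sums $\sum y^\alpha f_\alpha(t)$, where the $f_\alpha$ are Schwartz distributions on $J$. It contains the space $\mathcal{P}$ of polynomials. Near a point of $\Sigma$ where $b$ is not normal, $t$ and $q$ are part of a coordinate system. So for $H\in\mathcal{H}_b$ the function $\langle H,\chi\rangle_w$ is smooth there, and its value at $w=0$ defines the \textit{trace} of $H$ on $\Sigma$.

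Call $b$ \textit{proper} unless $s=0$ and $b$ is orthogonal to the $u$-axis. For proper $b$, completing squares lets us choose $y$ such that
\begin{equation}\label{Q}
q=g(t)-|y|^2,\qquad\hbox{with $g$ a polynomial which is positive on $J$.}
\end{equation}

\head{Lemma 4.3.} Let $b$ range over a finite set of proper, pairwise nonparallel directions. Let $H_b\in\mathcal{H}_b$ and $P\in\mathcal{P}$. If the trace of $P+\sum H_b$ vanishes outside a finite subset of $\Sigma$, then $H_b\in\mathcal{P}+q\mathcal{H}_b$ for each $b$.

\head{Proof.} Remove from $\Sigma$ this finite set, and the points where the normal lies in the span of one or two of the directions. Only finitely many points and curves are removed. As $r\geq4$, the remaining open set $\Sigma'$ is connected and meets each of the spheres $\Sigma\cap\{b\cdot x=t\}$, $t\in J$.

Dividing by (\ref{Q}), we may assume that $H_b=\sum y^\alpha f_\alpha(t)$ has degree at most 1 in $y_1$. The monomials $y^\alpha$ are then linearly independent on every open piece of these spheres. Integrating the trace against suitable test functions along the spheres, and inverting a smooth matrix, we recover the $f_\alpha$ near any point of $J$. Thus they are smooth if the trace on $\Sigma'$ is smooth, and zero if it is zero. It is therefore enough to show that the trace of each $H_b$ on $\Sigma'$ is that of a polynomial.

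The wave front set of the trace of $H_b$ consists of multiples of the differential of $b\cdot x|_\Sigma$ (H\"ormander, 1983, Theorem 8.2.4). On $\Sigma'$ these sets are disjoint for different $b$. The sum of the traces is smooth, so each trace is smooth, and so are the $f_\alpha$.

Fix $x\in\Sigma'$. Let $C_x$ be the set of $z\in\mathbb{C}^r$ such that $q(x+\lambda z)=0$ for all $\lambda$. It is a nondegenerate quadratic cone in the complexified tangent space, which has dimension $r-1\geq3$. A smooth function vanishing on $\Sigma$ is a multiple of $q$, so all its derivatives $\partial_z^m$, $z\in C_x$, vanish at $x$. Let $N$ bound the degrees in $y$. For $m>\max(N,\deg P)$ we get
$$0=\sum_b\partial_z^mH_b(x)=\sum_b(b\cdot z)^{M}\pi_b(z)\qquad(z\in C_x),$$
where $M=m-N$ and the $\pi_b$ are forms of degree $N$. We claim that, for some $m$ independent of $x$, each term vanishes:
\begin{equation}\label{NULL}
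\partial_z^mH_b(x)=0\qquad(x\in\Sigma',\ z\in C_x).
\end{equation}

We use the Wronskian argument of Newman and Slater (1979). A generic point of $C_x$ lies in a three-dimensional subspace of the tangent space where the cone is nondegenerate and the forms $b\cdot z$ are nonzero and pairwise nonproportional. Parametrizing this conic gives a relation $\sum\varphi_b^M\psi_b=0$ between binary forms. The $\varphi_b$ are pairwise nonproportional of degree 2, and the $\psi_b$ have degree $2N$. If some term is nonzero, select a minimal linearly dependent family of $l\geq2$ nonzero terms. Divide its $\varphi_b$ by their greatest common divisor, and choose an affine parameter in which they all have the same degree $e\geq1$.

The Wronskians of any $l-1$ of these terms are nonzero multiples of one polynomial. At any given point we may omit a term whose $\varphi_b$ does not vanish there. Hence this polynomial is divisible by $\prod\varphi_b^{M-l}$. Comparing degrees, $(M-l)le\leq(l-1)(Me+2N)$, and so $M\leq l^2+2Nl$. For large $m$ this is false, which proves (\ref{NULL}).

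Let $\zeta\in\mathbb{C}^{r-1}$ satisfy $\sum\zeta_i^2=0$. If $s=0$, put $h(v)=H_b(|v|^2/2,v)$. The line $v+\lambda\zeta$ lifts to a line of the complex quadric, so $\partial_\zeta^mh=0$ by (\ref{NULL}). These $\zeta$ span $\mathbb{C}^{r-1}$, and hence $h$ is a polynomial.

If $s>0$, identify $\Sigma$ affinely with the unit sphere and put
$$x(v)=\frac{(2v,|v|^2-1)}{1+|v|^2},\qquad h(v)=(1+|v|^2)^{m-1}H_b(x(v)).$$
Replacing $v$ by $v+\lambda\zeta$ multiplies $1+\sum v_i^2$ by a factor $1+\kappa\lambda$, and changes $x(v)$ into $x(v)+z\lambda/(1+\kappa\lambda)$ for some $z\in C_{x(v)}$. For any formal series $f=\sum f_j\lambda^j$, the coefficient of $\lambda^m$ in $(1+\kappa\lambda)^{m-1}f(\lambda/(1+\kappa\lambda))$ is $f_m$, since the terms with $j<m$ contribute polynomials of degree less than $m$ (this is Bol's identity). Again $\partial_\zeta^mh=0$, and $h$ is a polynomial. Thus $(1-x_r)^jH_b$ agrees with a polynomial on $\Sigma'$ for large $j$. So does $(1+x_r)^jH_b$, by projection from the opposite pole. B\'ezout's identity for $(1-x_r)^j$ and $(1+x_r)^j$ ends the proof. $\square$

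\head{Theorem 4.4.} Let $G$ be a nonnegative measure on $\Omega$ which is a limit, in the sense of distributions, of sums of $n$ ridge functions whose directions tend to $b_1,\ldots,b_n$. Assume that
\begin{equation}\label{GR}
\int_\Omega(1+u)^{-3/2}\,dG<\infty,
\end{equation}
and that every regular point has a neighborhood $U$ such that $\langle G,\chi\rangle_w=O(w^2)$ as $w\downarrow0$ for all $\chi\in C_c^\infty(U)$. Then $G$ has a polynomial density divisible by $q^2$.

\head{Proof.} Two properties of sums of $n$ ridge functions pass to the limit. First, $\prod\partial_{h_i}G=0$ whenever $h_i\perp b_i$ for all $i$. Second, since a bound on a rank is a closed condition,
\begin{equation}\label{RK}
\dim\mathrm{span}\{\partial^\alpha G:|\alpha|=m\}\leq n\qquad\hbox{for every }m.
\end{equation}

\textit{Decomposition.} Let $b$ and $c$ range over representatives of the distinct lines $\R b_i$. For $c\neq b$ choose $h_{bc}\perp c$ with $h_{bc}\cdot b=1$, and put $D_b=\prod_{c\neq b}\partial_{h_{bc}}^n$. Then $\partial_h^nD_bG=0$ for all $h\perp b$. As $\Omega$ is convex, $D_bG$ is an element of $\mathcal{H}_b$ of degree less than $n$ in $y$. Each factor of $D_b$ is $\partial_t$ plus a derivative in $y$. By descending induction on the degree, we can therefore find $G_b\in\mathcal{H}_b$, of degree less than $n$, with $D_bG_b=D_bG$. Note that $D_bG_c=0$ for $c\neq b$.

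The difference $P=G-\sum G_b$ is annihilated by all the $D_b$ and by all the products $\prod_b\partial_{h_b}^n$ with $h_b\perp b$. The symbols of these operators are homogeneous and have no common zero in $\mathbb{C}^r\setminus\{0\}$. By the Nullstellensatz all high derivatives of $P$ vanish, so $P$ is a polynomial.

\textit{Improper directions.} Suppose that $s=0$, $t=v_1$ and $y=(u,v')$ with $v'\in\R^{r-2}$. For test functions $\varphi(t)$ and $\psi(y)$, the pairing of $D_bG$ with $\varphi\otimes\psi(\cdot-y)$ is a polynomial in $y$ on a region $u\geq|v'|^2+C$. By (\ref{GR}) it is integrable there against $(1+u)^{-3/2}dy$. The set $\{L\leq u\leq2L,\ |v'|^2\leq L/2\}$ has volume of order $L^{r/2}\geq L^2$. By rescaling, the mean absolute value of a nonzero polynomial on this set stays bounded away from zero as $L\to\infty$. So our polynomial is zero. Thus $D_bG=0$, and we take $G_b=0$.

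\textit{Division by $q^2$.} The trace of $P+\sum G_b$ vanishes at regular points, so Lemma 4.3 gives $G_b=P_b+qH_b$. The polynomial $P+\sum P_b$ vanishes on $\Sigma$ and can be written $qP'$. Then $G=q(P'+\sum H_b)$, and the $O(w^2)$ hypothesis shows that $P'+\sum H_b$ has zero trace too. A second application of the lemma gives $K_b\in\mathcal{H}_b$ and $P''\in\mathcal{P}$ with
$$G_b-q^2K_b\in\mathcal{P},\qquad G=q^2\Big(P''+\sum K_b\Big).$$

\textit{Counting derivatives.} It remains to show that $K_b\in\mathcal{P}$. We use the coordinates (\ref{Q}) and work in $\mathcal{H}_b/\mathcal{P}=\R[y]\otimes E$, where $E=\mathcal{D}'(J)/\R[t]$. The map $\partial_t$ is injective on $E$. Looking at terms of top degree in $y$, we see that $D_b$ is injective on $\mathcal{H}_b/\mathcal{P}$. Since $D_bG_b=D_bG$, the class $[G_b]$ also satisfies (\ref{RK}).

Suppose that $[K_b]\neq0$. The top degree part of $[G_b]$ is then $\sum_\mu|y|^4g_\mu(y)\otimes e_\mu$, with linearly independent $e_\mu\in E$ and nonzero forms $g_\mu$. Let $m\geq4$ be its degree, and put $f=|y|^4g_1$.

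No nonzero form $\pi$ of degree $j\leq2$ satisfies $\pi(\partial)f=0$. To see this, write $f=|y|^{2l}f_0$, where $l\geq2$ and the irreducible form $|y|^2$ does not divide $f_0$. For some $c\neq0$,
$$\pi(\partial)f\equiv c\,\pi(y)|y|^{2(l-j)}f_0\pmod{|y|^{2(l-j+1)}}.$$
This settles the claim unless $\pi$ is proportional to $|y|^2$. In that case we use the fact that a nonzero polynomial multiple of $|y|^2$ is never harmonic.

Now consider the derivatives $\partial_t^{m-|\alpha|}\partial_y^\alpha[G_b]$ for all $|\alpha|\leq2$, together with one for which $|\alpha|=m$ and $\partial^\alpha f\neq0$. They are linearly independent. Indeed, in a nontrivial combination let $j$ be the least $|\alpha|$ which occurs. The part of degree $m-j$ is nonzero, by what precedes and because the $\partial_t^{m-j}e_\mu$ are independent. There are $T_r$ monomials of degree at most 2 in $r-1$ variables, so we have found $n+1$ independent derivatives of order $m$. This contradicts (\ref{RK}). $\square$

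\head{Proof of Proposition 4.1.} Let $\Ba$ be the open unit ball of $\R^r$, let $\Sp$ be its boundary, and let $\sigma$ be the uniform probability on $\Sp$. In Steps 1 to 3 the positive constants $c$ and $C$ depend only on $r$.

\topic{Step 1: duality.} Let $0<\epsilon\leq1/4$ and $k=(r-1)/2-\epsilon$. By hypothesis some extreme point of $\mathcal{R}_n$ is not $k$-attainable. By (\ref{SB}) it has rank $r$. Let $a_1,\ldots,a_n\in\Sp$ be its vectors, and put
$$\mathcal{A}=\{\pm a_1,\ldots,\pm a_n\},\qquad d(x)=\min_{a\in\mathcal{A}}(1-a\cdot x).$$
No probability on the polytope $\{d\geq0\}$ has all its $n$ projections equal to $\nu_k$. The $n$-tuples of projections of such probabilities form a weakly compact convex set. By the theorems of Hahn--Banach and Weierstrass, there are polynomials $f_i$ such that
$$F(x)=\sum f_i(a_i\cdot x)\geq0\ \hbox{ on }\{d\geq0\},\qquad\sum\int f_i\,d\nu_k<0.$$
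For $0\leq w\leq1$ put $N(w)=(1-w)^{r/2-1}\int F(\sqrt{1-w}\,\theta)\sigma(d\theta)$. For $\gamma>0$, (\ref{Z}) and an integration by parts give
$$\sum\int f_i\,d\nu_{(r-1)/2+\gamma}=-\frac{\Gamma(r/2+\gamma)}{\Gamma(r/2)\Gamma(1+\gamma)}\int_0^1w^\gamma N'(w)dw.$$
Both sides are analytic for $\mathrm{Re}\,\gamma>-1$. Taking $\gamma=-\epsilon$, we obtain
\begin{equation}\label{NEG}
-\int_0^1w^{-\epsilon}N'(w)dw<0.
\end{equation}

\topic{Step 2: $F$ is small on the sphere.} We prove that
\begin{equation}\label{SM}
\int_{\Sp}F\,d^{-\epsilon}\,d\sigma\leq C\epsilon I,\qquad\hbox{where }I=\int_{\Ba}F\,d^{-1-\epsilon}\,dx\in(0,\infty).
\end{equation}
For $e\in\Sp$ and $0<s\leq1$, the \textit{magnification at} $(e,s)$ is the change of variables
$$x=(1-su)e+\sqrt s\,v,\qquad v\in e^\perp\cong\R^{r-1}.$$
It sends ridge functions to ridge functions, and $1-|x|^2=sq_s(u,v)$.

On $\Sp$, the function $\sqrt{2d}$ is the distance to $\mathcal{A}$. For small $\eta$, Whitney's construction gives a smooth partition of unity $(\chi_l)$ on $\Sp\setminus\mathcal{A}$ and points $\theta_l$ with the following properties, where $s_l=d(\theta_l)$. The function $\chi_l$ is supported within distance $\eta\sqrt{s_l}$ of $\theta_l$ and has gradient $O(s_l^{-1/2})$. The caps $|\theta-\theta_l|\leq\sqrt{s_l}/2$ have bounded overlap. These bounds depend only on $r$ and $\eta$. On the $l$th cap, $d$ is comparable to $s_l$.

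Define $N_l$ like $N$, with $\chi_l\sigma$ in place of $\sigma$, and let $\tau=\eta s_l$. Integration by parts gives
\begin{equation}\label{IP}
-\int_0^1w^{-\epsilon}N_l'=\tau^{-\epsilon}N_l(0)-\int_0^\tau(w^{-\epsilon}-\tau^{-\epsilon})N_l'-\epsilon\int_\tau^1w^{-1-\epsilon}N_l.
\end{equation}
Summed over $l$, the first terms on the right give at least $c\int Fd^{-\epsilon}d\sigma$. In the last term we have $d(\sqrt{1-w}\,\theta)\leq d(\theta)+w\leq Cw$, so these terms total at most $C\epsilon I$ in absolute value.

For the middle term, magnify at $(\theta_l,s_l)$. The ridge directions become proportional to $(a_i\cdot\theta_l,-a_i^\perp/\sqrt{s_l})$, where $a_i^\perp$ is the component of $a_i$ orthogonal to $\theta_l$. Since $|a_i^\perp|^2\geq s_l$, they make angles of at least $\pi/4$ with the normal line at the origin. The pairs $(s,b)$ with $0\leq s\leq1$ and this property form a compact set. Hence Lemma 4.2, with $p=0$ and $W=\{|(u,v)|<1/10\}$, applies with $U$ and $C$ depending only on $r$. Fix $\eta$ so small that $U$ contains the closed ball of radius $3\eta$. This ball contains the images of the points $\sqrt{1-w}\,\theta$ with $w\leq\tau$ and $\chi_l(\theta)\neq0$. Take for $\chi$ the product of $\chi_l(x/|x|)$ and a fixed cutoff in $C_c^\infty(U)$ equal to 1 on this ball. Its $C^1$ norm in $(u,v)$ is bounded. Returning to the variable $x$, we get
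$$\sup_{0\leq w\leq\tau}|N_l'(w)|\leq Cs_l^{-2}\int_{W_l}F\,dx,$$
where $W_l\subset\Ba$ corresponds to $W\cap\Omega_{s_l}$. The radial projection of $W_l$ lies in the $l$th cap. So the $W_l$ have bounded overlap, and $d\leq Cs_l$ on $W_l$. Finally, $\int_0^\tau(w^{-\epsilon}-\tau^{-\epsilon})dw=\tau^{1-\epsilon}\epsilon/(1-\epsilon)$. The middle terms of (\ref{IP}) therefore also total at most $C\epsilon I$ in absolute value, and (\ref{NEG}) gives (\ref{SM}).

\topic{Step 3: the choice of a magnification.} For $e\in\mathcal{A}$ and $s\in\{1,\frac12,\frac14,\ldots\}$, let $A(e,s)$ be the set of $x\in\Ba$ with $s/2<d(x)=1-e\cdot x\leq s$. Put $\omega(t)=\min(t,1/t)$ and
\begin{align*}
I_1(e,s)&=s^{-1-\epsilon}\int_{A(e,s)}F\,dx,\\
I_2(e,s)&=s^{-1-\epsilon}\int_{\Ba}F(x)\Big(1+\frac{1-e\cdot x}{s}\Big)^{-3/2}dx,\\
I_3(e,s)&=s^{-\epsilon}\int_{\Sp}F\,\omega(d/s)\,d\sigma.
\end{align*}
The sets $A(e,s)$ cover $\Ba$, so $I\leq C\sum I_1$. Summing geometric series, we have
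$$\sum_ss^{-1-\epsilon}(1+t/s)^{-3/2}\leq Ct^{-1-\epsilon},\qquad\sum_ss^{-\epsilon}\omega(t/s)\leq Ct^{-\epsilon}.$$
With (\ref{SM}) this gives $\sum(I_2+I_3/\epsilon)\leq CI$. Hence some pair $(e,s)$ satisfies $I_1>0$ and $I_2+I_3/\epsilon\leq CI_1$.

Do this for a sequence $\epsilon_j\to0$, rotating so that $e$ is fixed. Magnify at the chosen pair $(e,s_j)$. Let $A_j$, $d_j$ and $G_j$ denote $A(e,s_j)$, $d/s_j$ and a suitable positive multiple of $F$ in the new variables. Then $G_j\geq0$ on $\{d_j\geq0\}$, we have $d_j\leq u$, and
\begin{equation}\label{NO}
\int_{A_j}G_j=1,\qquad\int_{\Omega_{s_j}}\frac{G_j}{(1+u)^{3/2}}\leq C,\qquad\langle G_j,\omega(d_j)\rangle_{s_j,0}\leq C\epsilon_j.
\end{equation}
Along a subsequence, $s_j\to s$ and the unit ridge directions tend to $b_1,\ldots,b_n$.

\topic{Step 4: the limit.} We first check that, if $p_j\to p\in\Sigma_s$, then
\begin{equation}\label{RE}
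\liminf d_j(p_j)>0\ \hbox{ if $p$ is regular},\qquad\limsup d_j(p_j)\leq0\ \hbox{ otherwise.}
\end{equation}
Each $a\in\mathcal{A}$ becomes a point $(u_a,v_a)\in\Sigma_{s_j}$, and $d_j$ is the minimum of the affine functions $\ell_a=(1-a\cdot x)/s_j$. The function $\ell_a$ vanishes at $(u_a,v_a)$ and is positive on $\Omega_{s_j}$. Its gradient $g=(g_u,g_v)=(1-s_ju_a,-v_a)$ satisfies $g_u^2+s_j|g_v|^2=1$, so $|g|\geq1$.

Suppose that $\ell_a(p_j)\leq o(1)$ along a subsequence. Then a further subsequence of $\ell_a/|g|$ tends to an affine function with gradient $\pm b_i$, which is nonnegative on $\Omega_s$ and zero at $p$. So $p$ is not regular. Conversely, if $p$ is not regular, choose $a=\pm a_i$ such that $g/|g|$ tends to the inner normal at $p$. The normalization of $g$ forces $g\to\frac12\nabla q_s(p)$. It follows that $(u_a,v_a)\to p$; when $s=0$, use $u_a(1+g_u)=|v_a|^2$. Thus $\ell_a(p_j)\to0$, which proves (\ref{RE}).

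Each regular point therefore has an open neighborhood $U$, as in Lemma 4.2, on which $G_j\geq0$ and $\omega(d_j)$ is bounded away from zero for large $j$. Let $\Omega^+$ be the union of $\Omega_s$ and these neighborhoods. By (\ref{NO}) and Lemma 4.2, the $G_j$ are bounded in $L^1$ on compact subsets of $\Omega^+$. A subsequence converges vaguely to a nonnegative measure $G$ on $\Omega^+$, which satisfies (\ref{GR}).

The sets $A_j$ are uniformly bounded, and $d_j>1/2$ on $A_j$. By (\ref{RE}) they lie in a fixed compact subset of $\Omega^+$ for large $j$. Hence $G\neq0$. By the inequality of Lemma 4.2, $G$ is then nonzero on $\Omega_s$ itself.

Let $0\leq\chi\in C_c^\infty(U)$. By Lemma 4.2, the functions $w\mapsto\langle G_j,\chi\rangle_{s_j,w}$ converge uniformly to a smooth function, which is $\langle G,\chi\rangle_{s,w}$. It is nonnegative on both sides of $w=0$, and it vanishes at $0$ by (\ref{NO}). So it is $O(w^2)$. By taking differences, the same holds for $\chi$ of any sign.

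Theorem 4.4 now shows that $G$ is, on $\Omega_s$, a nonzero polynomial divisible by $q_s^2$. If $s=0$ this contradicts (\ref{GR}), by the volume argument used for improper directions. So $s>0$, and $s_j=s$ for large $j$. We undo the magnification. Writing $a_{ij}$ for the vectors at stage $j$, we have $a_{ij}\to a_i\in\Sp$, and sums $F_j$ of ridge functions with directions $a_{1j},\ldots,a_{nj}$ converge in $\mathcal{D}'(\Ba)$ to a polynomial
$$G=(1-|x|^2)^mL(x),\qquad m\geq2,$$
where $L$ is nonnegative and not identically zero on $\Sp$. On $\Sp$ we have $\partial^\alpha G=(-2)^mm!\,x^\alpha L$ for $|\alpha|=m$. These functions are linearly independent, so (\ref{RK}) forces $m=2$.

\topic{Step 5: the limiting lines are equiangular.} We first show that the $a_i$ have not degenerated, by the catalecticant argument familiar for sums of powers (see Reznick, 1992). Since $\nabla G=0$ on $\Sp$, integration by parts gives a constant $c>0$ such that, for every quadratic form $Q$,
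$$\int_{\Ba}(1-|x|^2)\,Q(\partial)^2G\,dx=c\int_{\Sp}Q^2L\,d\sigma.$$
This is positive definite in $Q$. So is $\Psi(Q)=\int\varphi\,Q(\partial)^2G$, for some $\varphi\in C_c^\infty(\Ba)$ close to $1-|x|^2$ in $L^1$. Now $\Psi$ is the limit of
$$\Psi_j(Q)=\int\varphi\,Q(\partial)^2F_j=\sum_{i=1}^nc_{ij}Q(a_{ij})^2,\qquad c_{ij}\in\R.$$
For large $j$, $\Psi_j$ is positive definite on a space of dimension $n$, so all $c_{ij}>0$. Also $\sum_ic_{ij}=\Psi_j(|x|^2)$ is bounded. Hence $\Psi(Q)=\sum c_iQ(a_i)^2$ for some $c_i$, and no nonzero $Q$ vanishes at all the $a_i$.

There are thus unique quadratic forms $Q_i$ with $Q_i(a_l)=\delta_{il}$, and they are the limits of the corresponding forms $Q_{ij}$ at stage $j$. As $Q_{ij}(\partial)F_j$ depends only on $a_{ij}\cdot x$, we have $Q_i(\partial)G=g_i(a_i\cdot x)$ for some polynomial $g_i$. On the sphere this reads
$$8L(x)Q_i(x)=g_i(a_i\cdot x).$$
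So $g_i\neq0$, and every real zero of $Q_i$ other than the origin is a zero of
$$\prod_\lambda\big((a_i\cdot x)^2-\lambda^2|x|^2\big),$$
where $\lambda$ runs over the roots of $g_i$ in $[-1,1]$.

The $a_l$ with $l\neq i$ span $\R^r$, because the $a_la_l^t$ are independent and $n-1>T_{r-1}$. Since $Q_i$ vanishes at these vectors, it is indefinite. Each of its irreducible real factors therefore changes sign. An irreducible real polynomial which changes sign divides every polynomial vanishing on its real zeros (Bochnak, Coste and Roy, 1998, Theorem 4.5.1). In the product above, the factors with $\lambda\neq0$ have rank at least 3 and are irreducible. As $Q_i$ is not a multiple of $(a_i\cdot x)^2$, it must be proportional to one of them, say with $\lambda=\lambda_i$. Thus $(a_i\cdot a_l)^2=\lambda_i^2$ for all $l\neq i$. By symmetry the $\lambda_i^2$ are all equal, and the $n$ distinct lines $\R a_i$ are equiangular. $\square$

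\topic{Comments.} This completes the proof of Theorem 1.1. The argument proceeds by contradiction and compactness, so it gives no numerical value for the gap in (iii). With the result of Wang and Zhang (2026) we have $1<k_{10}<3/2$, but we do not know $k_{10}$. The first dimension in which the theorem does not decide whether the spherical bound is exact is $n=37$.

\section{References}
{\setlength{\parindent}{0pt}\setlength{\parskip}{2mm}

\textsc{Bochnak, J., Coste, M. and Roy, M.-F.} (1998) \textit{Real Algebraic Geometry.} Springer, Berlin.

\textsc{Devroye, L. and Letac, G.} (2010) ``Copulas in three dimensions with prescribed correlations'' arXiv:1004.3146.

\textsc{Devroye, L. and Letac, G.} (2015) ``Copulas with prescribed correlation matrix'' \textit{S\'eminaire de Probabilit\'es XLVII}, Lecture Notes in Math. \textbf{2137}, 585--601.

\textsc{H\"ormander, L.} (1983) \textit{The Analysis of Linear Partial Differential Operators I.} Springer, Berlin.

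\textsc{Lemmens, P. W. H. and Seidel, J. J.} (1973) ``Equiangular lines'' \textit{J. Algebra}, \textbf{24}, 494--512.

\textsc{Li, C.-K. and Tam, B.-S.} (1994) ``A note on extreme correlation matrices'' \textit{SIAM J. Matrix Anal. Appl.}, \textbf{15}, 903--908.

\textsc{Mysovskikh, I. P.} (1980) ``The approximation of multiple integrals by using interpolatory cubature formulae'' in \textit{Quantitative Approximation}, Academic Press, New York, 217--243.

\textsc{Newman, D. J. and Slater, M.} (1979) ``Waring's problem for the ring of polynomials'' \textit{J. Number Theory}, \textbf{11}, 477--487.

\textsc{Phillips, C.} (2026) ``Two short proofs of incompatibility for correlation matrices'' arXiv:2609.14610.

\textsc{Reznick, B.} (1992) ``Sums of even powers of real linear forms'' \textit{Mem. Amer. Math. Soc.}, \textbf{96}, no.~463.

\textsc{Stroud, A. H.} (1967) ``Some fifth degree integration formulas for symmetric regions II'' \textit{Numer. Math.}, \textbf{9}, 460--468.

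\textsc{Wang, B., Wang, R. and Wang, Y.} (2019) ``Compatible matrices of Spearman's rank correlation'' \textit{Statist. Probab. Lett.}, \textbf{151}, 67--72.

\textsc{Wang, R. and Zhang, Z.} (2026) ``The exact dimensional threshold for Spearman rank-correlation compatibility'' arXiv:2609.16278.

\textsc{Xu, Z.} (2026) ``Arithmetic nonexistence conditions for tight spherical 5-designs'' arXiv:2609.36725.

}
\end{document}
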